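\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Exact Scope of the Rank Condition for Uniform Ensemble Controllability of Continuously Diagonalizable Linear Ensembles}
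\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study uniform ensemble controllability (UEC) of real linear ensembles whose coefficients are continuous on a compact metric parameter space and whose drift is in diagonalizable real Jordan form. Miao, Cheng, and Li characterized UEC by a rank condition, assuming that the reachable set is invariant under the adjoint of the drift. We remove this assumption: UEC is equivalent to the rank condition together with the vanishing of an extremal function. We then determine, for every such drift and every number of inputs, what the rank condition alone implies. Among the control matrices that satisfy it, either all are controllable, or the controllable ones form a dense $G_\delta$ set with dense complement, or none is controllable. A topological property of the eigenvalues decides the case. For one real parameter the last case cannot occur, and the least number of inputs equals the largest multiplicity of an eigenvalue in the ensemble. For any parameter space, the rank condition implies UEC once one generic input is added. This gives controllable ensembles with continuous coefficients over a square.
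\end{abstract}

\section{Introduction}

Ensemble control asks for one input that steers a whole parameterized family of dynamical systems. The problem arises, for instance, when a single pulse has to act on nuclear spins with dispersed frequencies \cite{LK}. The members cannot be addressed separately, so even a family of linear systems leads to an infinite-dimensional approximation problem. A basic question is whether uniform ensemble controllability (UEC) can nevertheless be read off from finite subfamilies.

Helmke and Sch\"onlein \cite{HS} and Dirr and Sch\"onlein \cite{DS} obtained necessary conditions and sufficient conditions from complex approximation theory. These include a reduction to disjoint parts of the spectrum that do not separate the plane. For diagonal drifts with real eigenvalues, Li, Zhang, and Tie \cite{LZT} characterized UEC by a finite-dimensional rank test, on which the canonical forms of \cite{ZL} are built. Miao, Cheng, and Li \cite{MCL} extended the test to complex eigenvalues under the assumption that the reachable set is invariant under the adjoint of the drift. They left open the characterization without this assumption. More recently, Sch\"onlein and Wirth \cite{SW} studied how parameter-dependent feedback can produce UEC.

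Two further results indicate that the general case is delicate. Chen \cite{Chen} proved that no real-analytic ensemble is UEC if its parameter set has interior in $\R^d$, $d\ge2$. In approximation theory, Yang \cite{Yang} showed that every compact planar set carries a function $\phi$ for which the functions $p+q\phi$, with $p,q$ polynomials, are dense in the algebra of continuous functions that are holomorphic in the interior. For a set without interior, this gives a controllable complex ensemble with two inputs, even if the set separates the plane.

In this paper, we treat the drifts of \cite{MCL}, namely continuous drifts in diagonalizable real Jordan form, with no invariance assumption and over any compact metric parameter space. Theorem~\ref{thm:criterion} is a necessary and sufficient condition for UEC of every such ensemble, and it contains the theorem of \cite{MCL}. Our main result, Theorem~\ref{thm:main}, determines for each drift and each number of inputs whether the rank condition implies UEC always, generically but not always, or never. For one real parameter, and with enough inputs for the rank condition to be satisfiable, the answer is as follows. The rank condition is generically sufficient for every drift. It is sufficient for all control matrices exactly when the spectrum has empty interior and connected complement. We also obtain the least number of inputs in this setting, and we show that Chen's theorem fails for continuous control matrices.

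Section~\ref{sec:prelim} fixes the setting and recalls the rank condition. Section~\ref{sec:main} contains the results, their proofs, and three examples. Two auxiliary lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[1:n]=\{1,\dots,n\}$. The symbol $|\cdot|$ denotes the Euclidean norm or the induced matrix norm, $\|\cdot\|$ the supremum norm, and $\mathrm{d}^2\zeta$ area measure. The space of complex continuous functions on $S$ is $C(S)$.

Let $K$ be a nonempty compact metric space and let $m\ge1$. We consider
\begin{equation}\label{eq:sys}
\frac{\mathrm{d}}{\mathrm{d}t}X(t,\beta)=A(\beta)X(t,\beta)+B(\beta)u(t),\qquad \beta\in K,
\end{equation}
where $B\in C(K,\R^{n\times m})$ and
\begin{equation}\label{eq:drift}
A=\diag\{\lambda_1,\dots,\lambda_{n_0},J_1,\dots,J_l\},\qquad
J_j=\begin{bmatrix}\alpha_j&-\omega_j\\ \omega_j&\alpha_j\end{bmatrix},
\end{equation}
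with $\lambda_j,\alpha_j,\omega_j\in C(K,\R)$ and $n=n_0+2l$. These assumptions hold throughout. The results carry over to $TAT^{-1}$ for any $T\in C(K,GL_n(\R))$.

\begin{definition}[Uniform Ensemble Controllability]
The ensemble \eqref{eq:sys} is UEC if every initial state in $C(K,\R^n)$ can be steered, in finite time and by a piecewise constant real input, arbitrarily close in the supremum norm to every target in $C(K,\R^n)$.
\end{definition}

UEC is equivalent to density of the reachable set $\mathcal L$, the real span of the columns of $A^kB$, $k\ge0$; see \cite[Theorem~3.1.1]{Tri} and \cite{DS}.

As in \cite{MCL}, we pass to a scalar model. Let $\Omega=K\times[1:n]$, with the sum of the metric of $K$ and the discrete metric. A state $X$ becomes a function on $\Omega$ if we keep its first $n_0$ coordinates and replace the two coordinates $(X',X'')$ of each block $J_j$ by $(X'+iX'',X'-iX'')$. Let $\sigma$ be the isometry of $\Omega$ that exchanges the two copies of $K$ belonging to each block and fixes the other copies. The real states correspond exactly to the \emph{symmetric} functions $f\in C(\Omega)$, those with $f\circ\sigma=\bar f$.

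The drift becomes multiplication by the symmetric function $\xi$ whose values are the eigenvalues $\lambda_j$ and $\alpha_j\pm i\omega_j$. Its adjoint $A^*$ becomes multiplication by $\bar\xi$. We call $\Sigma=\xi(\Omega)$ the \emph{spectrum}. We identify $B$ with the resulting symmetric row function $b\in C(\Omega,\C^{1\times m})$. Since $C(\Omega)$ is the complexification of the space of symmetric functions, UEC holds if and only if
\[
M(b):=\overline{\{b\,p(\xi):p\in\C[z]^m\}}
\]
equals $C(\Omega)$.

A planar set is symmetric if it is invariant under conjugation. For a scalar, vector, or matrix function $F$ on such a set, put $\tilde F(z)=\overline{F(\bar z)}$ entrywise, and call $F$ symmetric if $\tilde F=F$. To \emph{symmetrize} $F$ is to replace it by $(F+\tilde F)/2$. This turns polynomials into real polynomials. It does not increase the distance to a symmetric function, nor $\|bF(\xi)-f\|$ when $f$ is symmetric.

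The \emph{rank condition} is
\begin{equation}\tag{R}\label{eq:R}
\text{for every $\eta\in\Sigma$, the rows $b(x)$, $x\in\xi^{-1}(\eta)$, are linearly independent.}
\end{equation}
It forces every fiber $\xi^{-1}(\eta)$ to have at most $m$ points.

\begin{remark}
The condition of \cite{MCL} is that, for each $\eta\in\Sigma$, the parallel connection of the finitely many members having $\eta$ as an eigenvalue is controllable. Equivalently, their ensemble controllability matrix has full row rank. By the Hautus test, this says that the rows $b(x)$ are independent over the whole fiber of $\eta$ and over certain subsets of other fibers. Required for all $\eta$, it is therefore \eqref{eq:R}. The main theorem of \cite{MCL} states that UEC is equivalent to \eqref{eq:R} if $K\subset\R$, $\xi$ is finite-to-one, and $A^*\mathcal L\subset\mathcal L$.
\end{remark}

\section{UEC of Diagonalizable Ensembles without Adjoint Invariance}\label{sec:main}

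We begin with two definitions and the classical results that we use.

\begin{definition}[Lavrentiev Set]
A compact subset of $\C$, possibly empty, is a Lavrentiev set if it has empty interior and connected complement.
\end{definition}

\begin{definition}[Saturated Spectrum]
For $\delta>0$, let $\Sigma_{m,\delta}$ be the set of $\eta\in\Sigma$ whose fiber $\xi^{-1}(\eta)$ contains $m$ points at mutual distances at least $\delta$.
\end{definition}

The sets $\Sigma_{m,\delta}$ are compact and symmetric, and they do not depend on $B$. Under \eqref{eq:R}, they exhaust the eigenvalues at which all $m$ inputs are needed.

\begin{theorem}\label{thm:classical}
Let $S\subset\C$ be nonempty and compact.
\begin{enumerate}
\item[(a)] (Lavrentiev) The polynomials are dense in $C(S)$ if and only if $S$ is a Lavrentiev set.
\item[(b)] (Hilbert) If $\C\setminus S$ is connected and $U\supset S$ is open and bounded, then some polynomial $h$ satisfies $|h|<1$ on $S$ and $|h|>1$ outside $U$.
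\item[(c)] (Walsh--Lebesgue) If $\C\setminus S$ is connected, then the real parts of polynomials are dense in $C(\partial S,\R)$.
\item[(d)] (Borsuk) If $S$ is homeomorphic to a compact planar set with connected complement, then $\C\setminus S$ is connected.
\end{enumerate}
\end{theorem}

\begin{proof}
See \cite[Chapter~II]{Gam} for (a) and (c), \cite[Theorem~5.5.8]{Ran} for (b), and \cite[Chapter~VI]{HW} for (d).
\end{proof}

By (a) and Tietze's theorem, compact subsets of Lavrentiev sets are Lavrentiev sets. The next lemma is the case of the Stone--Weierstrass theorem for modules that underlies \cite{MCL}.

\begin{lemma}\label{lem:SW}
The space $W(b)=\{b\,g(\xi):g\in C(\Sigma,\C^m)\}$ is dense in $C(\Omega)$ if and only if \eqref{eq:R} holds. In particular, UEC implies \eqref{eq:R}.
\end{lemma}

\begin{proof}
A linear relation among the rows in a fiber gives a nonzero finitely supported measure that annihilates $W(b)$. Conversely, assume \eqref{eq:R} and fix $f\in C(\Omega)$ and $\epsilon>0$. For each $\eta$, choose $v_\eta\in\C^m$ with $bv_\eta=f$ on $\xi^{-1}(\eta)$. By compactness, $|bv_\eta-f|<\epsilon$ on $\xi^{-1}(O_\eta)$ for some neighborhood $O_\eta$ of $\eta$. A partition of unity on $\Sigma$ combines finitely many $v_\eta$ into a function $g$ with $\|bg(\xi)-f\|<\epsilon$.
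\end{proof}

To describe what \eqref{eq:R} misses, define for $\zeta\in\C$ the extremal function
\[
\cE(\zeta)=\inf\Big\{\big\|\,|\xi-\zeta|^{1/2}\,b\,P(\xi)\big\| : P\in\C[z]^{m\times m},\ P(\zeta)=I\Big\}.
\]
The proof of the following criterion adapts the Cauchy transform argument behind Bishop's peak point criterion \cite{Bis}.

\begin{theorem}\label{thm:criterion}
The ensemble \eqref{eq:sys}--\eqref{eq:drift} is UEC if and only if \eqref{eq:R} holds and $\cE=0$ almost everywhere in $\C$. In that case $\cE=0$ everywhere. If $\Sigma$ has zero area, it is enough to check $\cE=0$ at one point of each bounded component of $\C\setminus\Sigma$.
\end{theorem}

\begin{proof}
(Necessity): Lemma~\ref{lem:SW} gives \eqref{eq:R}. We show that the inclusion $W(b)\subset M(b)$ implies $\cE\equiv0$. Given $\zeta$ and $s\in(0,1)$, this inclusion provides a matrix polynomial $Q$ with
\[
\Big\|bQ(\xi)-\frac{\overline{\xi-\zeta}}{|\xi-\zeta|^2+s^2}\,b\Big\|<s.
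\]
For $P(z)=I-(z-\zeta)Q(z)$, we get $bP(\xi)=s^2(|\xi-\zeta|^2+s^2)^{-1}b+O(s)$ uniformly on $\Omega$. Since $y^{1/2}s^2/(y^2+s^2)\le s^{1/2}$ for $y\ge0$, letting $s\to0$ gives $\cE(\zeta)=0$.

(Sufficiency): Let $\mu$ be a complex measure on $\Omega$ that annihilates $M(b)$. By Fubini's theorem, $\int|\xi-\zeta|^{-3/2}\dd|\mu|<\infty$ for almost every $\zeta$. Fix such a $\zeta$. If $P(\zeta)=I$, then $(I-P(z))/(z-\zeta)$ is a polynomial, so $b/(\xi-\zeta)$ and $bP(\xi)/(\xi-\zeta)$ have the same integral. Hence
\[
\Big|\int\frac{b}{\xi-\zeta}\dd\mu\Big|\le\cE(\zeta)\int|\xi-\zeta|^{-3/2}\dd|\mu|,
\]
and the left side vanishes almost everywhere. Every $g\in C_c^\infty(\C,\C^m)$ satisfies the Cauchy--Pompeiu formula
\begin{equation}\label{eq:CP}
g(z)=\frac1\pi\int\frac{\bar\partial g(\zeta)}{z-\zeta}\dd^2\zeta .
\end{equation}
Fubini's theorem now gives $\int bg(\xi)\dd\mu=0$. Thus $\mu$ annihilates $W(b)$, and $\mu=0$ by Lemma~\ref{lem:SW}.

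For the last assertion, let $T$ be multiplication by $\xi$ on $M(b)$. For $\zeta\notin\Sigma$, the operator $T-\zeta$ is bounded below, so its range is closed and $T$-invariant. The equality $\cE(\zeta)=0$ says that this range contains the entries of $b$, that is, that $T-\zeta$ is invertible. A boundary point of the spectrum of $T$ is an approximate eigenvalue and therefore lies in $\Sigma$. So $\cE$ vanishes either everywhere or nowhere on each component of $\C\setminus\Sigma$, and it vanishes on the unbounded component.
\end{proof}

\begin{remark}
If $A^*\mathcal L\subset\mathcal L$, then $M(b)$ is invariant under $\xi$ and $\bar\xi$, and hence contains $W(b)$. The proof above then gives $\cE\equiv0$, and Theorem~\ref{thm:criterion} reduces to the theorem of \cite{MCL}.
\end{remark}

We now ask when the condition on $\cE$ can be dropped. The main tool is the next lemma. It says that continuous functions can be approximated by polynomials on any spectrum, even one with interior, if the error is measured against a rapidly oscillating entire weight. Inserting a holomorphic factor into the Cauchy kernel is a standard device \cite{BA}; the work lies in the choice of the weight and of the factor.

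\begin{lemma}\label{lem:weight}
Let $h$ be a nonconstant real polynomial and put $q_N=\exp(h^N)-1$. Let $g,v\in C(\Sigma,\C^m)$ be symmetric, with $g=0$ on $\Sigma\cap\{|h|\le1\}$. For every $\tau>0$ and all sufficiently large $N$, there is $p\in\R[z]^m$ such that
\[
|p-g-q_Nv|\le\tau(1+|q_N|)\quad\text{on }\Sigma.
\]
\end{lemma}

\begin{proof}
Since $\tau$ is arbitrary, it suffices to find an entire $p$; we can then truncate its Taylor series and symmetrize. For the same reason we may change $g$ and $v$ by uniformly small amounts. We may thus assume that $g,v\in C_c^\infty(\C,\C^m)$, that $g=0$ on $\{|h|\le1\}$, and that $g$ and $v$ are constant near each zero of $hh'$. Then $hh'$ has no zero on the compact set $L=\supp\bar\partial g\cup\supp\bar\partial v$. Constants $C$ below do not depend on $N$.

Let $\zeta\mapsto a=a_N(\zeta)$ be the time $\pi/N$ map of the holomorphic vector field $ih/h'$. For large $N$, it is defined, holomorphic, and injective near $L$, and on $L$ it satisfies
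\begin{equation}\label{eq:flow}
h(a)=e^{i\pi/N}h(\zeta),\qquad 0<|a-\zeta|\le C/N,\qquad |a_N'(\zeta)|\ge1/2.
\end{equation}
Put $Q=\exp(h^N)$, $w=(1+|Q|^2)^{1/2}$, and $L_N=\{\zeta\in L:|\re h(\zeta)^N|\ge1\}$. By \eqref{eq:flow}, $Q(a)=1/Q(\zeta)$. Hence, for $\zeta\in L_N$,
\[
\frac{|Q(\zeta)-Q(a)|}{w(\zeta)w(a)}=\frac{|Q(\zeta)^2-1|}{|Q(\zeta)|^2+1}\ge\tanh1>\frac12 .
\]
On the other hand, $|Q(z)-Q(a)|\le w(z)w(a)$ for every $z$. For $\zeta\in L_N$, the function
\[
k(z,\zeta)=\frac{Q(z)-Q(a)}{z-a}\cdot\frac{\zeta-a}{Q(\zeta)-Q(a)}
\]
is therefore entire in $z$, equals $1$ at $z=\zeta$, and satisfies
\begin{equation}\label{eq:kernel}
|k(z,\zeta)|\le2\,\frac{w(z)}{w(\zeta)}\,\frac{|\zeta-a|}{|z-a|}.
\end{equation}

Let $F=\bar\partial(g+q_Nv)=\bar\partial g+q_N\bar\partial v$, so that $|F|\le Cw$, and define
\[
p(z)=\frac1\pi\int_{L_N}\frac{1-k(z,\zeta)}{z-\zeta}F(\zeta)\dd^2\zeta.
\]
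For fixed $N$, the integrand is entire in $z$ and locally bounded in $z$, uniformly in $\zeta\in L_N$. So $p$ is entire. By \eqref{eq:CP},
\[
\pi(g+q_Nv-p)(z)=\int_{L_N}\frac{k(z,\zeta)F(\zeta)}{z-\zeta}\dd^2\zeta+\int_{L\setminus L_N}\frac{F(\zeta)}{z-\zeta}\dd^2\zeta=:I_1(z)+I_2(z).
\]

To estimate $I_1$, note that $|\zeta-a|$ is at most $C/N$ and at most $2\max\{|z-a|,|z-\zeta|\}$. The geometric mean of these two bounds gives
\[
\frac{|\zeta-a|}{|z-a|\,|z-\zeta|}\le CN^{-1/2}\big(|z-a|^{-3/2}+|z-\zeta|^{-3/2}\big).
\]
Both terms in parentheses have integrals over $L$ that are bounded uniformly in $z$ and $N$. For the first term, change variables from $\zeta$ to $a$ and use \eqref{eq:flow}. With \eqref{eq:kernel} we obtain $|I_1|\le CN^{-1/2}w$.

To estimate $I_2$, note that $|Q|\le e$ on $L\setminus L_N$, so the functions $F1_{L\setminus L_N}$ are uniformly bounded. They also tend to zero in measure. Indeed, on $\{|h|<1\}$ we have $\bar\partial g=0$ and $q_N\to0$, and the curve $\{|h|=1\}$ has zero area. Where $h=se^{i\varphi}$ with $s>1$, the points of $L\setminus L_N$ satisfy $|\cos N\varphi|<s^{-N}$. For each such $s$, the measure of these angles tends to zero. Since $h$ is a local coordinate near the compact set $L$, the area of $(L\setminus L_N)\cap\{|h|>1\}$ tends to zero. It follows that $F1_{L\setminus L_N}\to0$ in $L^3$, and H\"older's inequality gives $I_2\to0$ uniformly.

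Since $w\le2(1+|q_N|)$, the two estimates prove the lemma.
\end{proof}

Call a function $G:\Sigma\to GL_m(\C)$ \emph{admissible} if it is continuous and symmetric. For such $G$, the row $bG(\xi)$ again represents a real continuous control matrix. It satisfies \eqref{eq:R} whenever $b$ does, because all rows in a fiber are multiplied by the same invertible matrix. The next two propositions use such perturbations, first to reach a prescribed target and then to destroy UEC.

\begin{proposition}\label{prop:good}
Suppose that every $\Sigma_{m,\delta}$ is a Lavrentiev set and that $b$ satisfies \eqref{eq:R}. For every symmetric $f\in C(\Omega)$ and every $\epsilon\in(0,1)$, there are an admissible $G$ and $p\in\R[z]^m$ with
\[
\|bG(\xi)-b\|\le(1+\|b\|)\epsilon,\qquad \|bG(\xi)p(\xi)-f\|\le2(1+\|b\|)\epsilon.
\]
\end{proposition}

\begin{proof}
Away from the saturated spectrum, some input direction has almost no effect. We let $p$ be very large in this direction and then use $G$ to remove the resulting error.

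\emph{Step 1: weak input directions.} By Lemma~\ref{lem:SW}, there is a symmetric $g\in C(\C,\C^m)$ with $\|bg(\xi)-f\|<\epsilon$. Put
\[
\Lambda=1+\max_\Sigma|g|,\qquad \theta=\frac{\epsilon}{2m(1+\Lambda)}.
\]
Choose $\delta>0$ so that $|b(x)-b(y)|<\theta$ whenever $x$ and $y$ are at distance less than $\delta$. If $\eta\in\Sigma\setminus\Sigma_{m,\delta}$, a maximal $\delta$-separated subset of $\xi^{-1}(\eta)$ has fewer than $m$ points. The rows at these points annihilate some unit vector $v_\eta$, and by maximality
\begin{equation}\label{eq:weak}
|b(x)v_\eta|<\theta\quad\text{for all }x\in\xi^{-1}(\eta).
\end{equation}

\emph{Step 2: the saturated spectrum.} Choose $R>0$ with $\Sigma\subset\{|z|\le R\}$ and put $S=\Sigma_{m,\delta}\cup[-R,R]$. This set is nowhere dense, and we claim that its complement is connected. Let $z\notin S$ with $\im z\ge0$, and join $z$ to $i(R+1)$ by a path that avoids $\Sigma_{m,\delta}$. Fold the path into the closed upper half-plane; by symmetry it still avoids $\Sigma_{m,\delta}$. A small upward translate avoids $S$, and short vertical segments restore the endpoints. The lower half-plane is treated in the same way, and the points $\pm i(R+1)$ can be joined outside $S$. So $S$ is a Lavrentiev set.

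By Theorem~\ref{thm:classical}(a), there is $p_0\in\R[z]^m$ with $|g-p_0|<\epsilon$ on $S$. Apply Theorem~\ref{thm:classical}(b) to $S$ and the symmetric set $U=\{|z|<R+1,\ |g-p_0|<\epsilon\}$, obtaining $h_0$. A high power $h$ of $h_0\tilde h_0$ is a real polynomial with $|h|<1/2$ on $S$ and $|h|>1$ outside $U$. Choose a symmetric continuous $\chi:\C\to[0,1]$ that equals $0$ on $\{|h|\le1\}$ and $1$ outside $U$. Put $g_1=p_0+\chi(g-p_0)$. Then $|g_1-g|\le\epsilon$, and $|g_1|\le\Lambda$ on $\Sigma$.

The compact set $Y=\{\eta\in\Sigma:|h(\eta)|\ge1/2,\ \im\eta\ge0\}$ meets neither $\R$ nor $\Sigma_{m,\delta}$. By \eqref{eq:weak}, Lemma~\ref{lem:select} applies and gives a continuous unit vector field on $Y$. Extend this field symmetrically to the mirror image of $Y$. Multiply it by a cutoff function of $|h|$ that is $0$ for $|h|\le1/2$ and $1$ for $|h|\ge3/4$, and extend by zero. We obtain a symmetric $v\in C(\Sigma,\C^m)$ with
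\[
|v|\le1,\qquad |v|=1\text{ where }|h|\ge3/4,\qquad \|bv(\xi)\|\le2m\theta.
\]

\emph{Step 3: the polynomial.} Apply Lemma~\ref{lem:weight} to $g_1-p_0$ and $v$, with $\tau=\epsilon/(4(1+\Lambda))$. Take $N$ so large that $q=q_N$ also satisfies $|q|\le1$ on $\{|h|\le3/4\}$. After adding $p_0$, we have $p\in\R[z]^m$ with
\[
p=g_1+qv+r,\qquad |r|\le\tau(1+|q|)\quad\text{on }\Sigma.
\]
At each point of $\Sigma$, either $|q|\le1$ or $|v|=1$. In the second case, $|q|\le|p|+\Lambda+\frac12(1+|q|)$. In both cases $1+|q|\le2(1+\Lambda)(1+|p|)$, and therefore
\begin{equation}\label{eq:rel}
|r|\le\tfrac{\epsilon}{2}(1+|p|).
\end{equation}

\emph{Step 4: the perturbation.} Choose $s\in(0,1)$ with $s|q|\le1$ on $\Sigma$, and set
\[
G_1=I-(1-s)vv^*,\qquad G_2=I-\frac{rp^*}{1+|p|^2},\qquad G=G_1G_2.
\]
The matrix $G_1$ is positive definite with $|G_1|\le1$, and \eqref{eq:rel} gives $|G_2-I|\le\epsilon<1$. Hence $G$ is admissible. From now on we omit composition with $\xi$. Since $|bG_1-b|\le2m\theta\le\epsilon$, we get $|bG-b|\le(1+\|b\|)\epsilon$.

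Next, $G_2p=g_1+qv+r'$ with $r'=r/(1+|p|^2)$, and $|r'|\le\epsilon$ by \eqref{eq:rel}. Also,
\[
G_1(qv)=q\big(1-(1-s)|v|^2\big)v.
\]
The scalar factor has modulus at most $1$, because $|q|\le1$ or $|v|=1$. Consequently,
\[
|bGp-bg_1|\le2m\theta\Lambda+2m\theta+\|b\|\epsilon=(1+\|b\|)\epsilon.
\]
Together with $|bg_1-f|\le(1+\|b\|)\epsilon$, this completes the proof.
\end{proof}

For the opposite direction, suppose that $\Sigma$ is not a Lavrentiev set. Let $\hat\Sigma$ be the union of $\Sigma$ and the bounded components of its complement. Then $\hat\Sigma$ has an interior point $z_0$, and $\Gamma=\partial\hat\Sigma$ is a symmetric subset of $\Sigma$ that does not contain $z_0$. The maximum principle and the Hahn--Banach theorem give a probability measure $\nu$ on $\Gamma$ with $\int p\dd\nu=p(z_0)$ for all polynomials $p$. Let $\nu'$ be its mirror image and put $\rho=\nu+\nu'$.

Write $\|\cdot\|_1$ for the norm of $L^1(\nu)$, and let $\cH$ consist of the bounded Borel functions on $\Gamma$ that are $L^1(\nu)$ limits of polynomials. Approximating one factor at a time shows that $\cH$ is an algebra on which integration against $\nu$ is multiplicative. We call $c\in\cH$ a \emph{denominator} of a bounded Borel function $F$ if the entries of $cF$ belong to $\cH$. A product of denominators of two functions is a denominator of their sum.

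\begin{proposition}\label{prop:bad}
Suppose that $\Sigma$ is not a Lavrentiev set and that $b$ satisfies \eqref{eq:R}. For every $\epsilon\in(0,1)$, there is an admissible $G$ with $\|G-I\|\le\epsilon$ such that $bG(\xi)$ does not give a UEC ensemble.
\end{proposition}

\begin{proof}
A continuous surjection between compact metric spaces has a Borel right inverse \cite[Theorem~I.4.2]{Par}. Let $\eta\mapsto x(\eta)$ be one for $\xi$. For $\im\eta>0$, define functionals on $C(\Omega)$ by $\ell_\eta f=f(x(\eta))$ and $\ell_{\bar\eta}f=f(\sigma x(\eta))$. For real $\eta$ and $x=x(\eta)$, let $\ell_\eta f$ be $(f(x)+f(\sigma x))/2$ if $|\re b(x)|\ge|\im b(x)|$, and $(f(x)-f(\sigma x))/(2i)$ otherwise. Each $\ell_\eta$ is supported on the fiber of $\eta$.

The row $w(\eta)=\ell_\eta b$ is a symmetric Borel function. It is bounded away from zero, because \eqref{eq:R} implies that $b$ has no zeros. After rescaling the functionals, we may assume that $|w|=1$ and $\sup_\eta\|\ell_\eta\|<\infty$.

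Put $\epsilon_k=2^{-k}\epsilon$. For $k\ge1$, we construct symmetric continuous matrix functions $G_k$ on $\Sigma$, and symmetric bounded Borel rows $F_k$ on $\Gamma$ with denominators $c_k$, such that
\begin{equation}\label{eq:ind}
|wG_k-F_k|\le\epsilon_k,\qquad \|G_{k+1}-G_k\|\le\epsilon_k,\qquad \|c_{k+1}-c_k\|_1\le2^{-k-1}\|c_1\|_1.
\end{equation}
Take $G_1=I$. Lemma~\ref{lem:quot}, applied to $w$, gives $F_1$ and $c_1$ with $\|c_1\|_1>0$.

Given $G_k,F_k,c_k$, put $\Delta=w^*(F_k-wG_k)$. This is a symmetric Borel matrix function with $|\Delta|\le\epsilon_k$ and $w\Delta=F_k-wG_k$. By Lusin's theorem, $\Delta$ is continuous on a symmetric compact set $E\subset\Gamma$, with $\rho(\Gamma\setminus E)$ as small as we wish. Extend $\Delta|_E$ continuously to $\Sigma$ with the same bound, symmetrize, and add the result to $G_k$ to define $G_{k+1}$. The symmetric row $r=wG_{k+1}-F_k$ vanishes on $E$ and satisfies $|r|\le2\epsilon_k\le1$.

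If $\rho(\Gamma\setminus E)$ is small enough, Lemma~\ref{lem:quot} gives a symmetric $r'$ with $|r'-r|\le\epsilon_{k+1}$ and a denominator $c'$ of $r'$ such that
\[
\|c_k\|\,\|c'-1\|_1\le2^{-k-1}\|c_1\|_1.
\]
The smallness required in that lemma does not depend on $r$, so $E$ can be chosen accordingly. Now $F_{k+1}=F_k+r'$ and $c_{k+1}=c_kc'$ complete the induction.

By \eqref{eq:ind}, $G_k$ converges uniformly to a symmetric $G$ with $\|G-I\|\le\epsilon<1$, so $G$ is admissible. Moreover, $c_k$ converges in $L^1(\nu)$ to some $c$ with $\|c\|_1\ge\|c_1\|_1/2>0$, and $c_kF_k\to cwG$ in $L^1(\nu)$. Consider the bounded functional
\[
\ell f=\int_\Gamma(\eta-z_0)\,c(\eta)\,\ell_\eta f\dd\nu(\eta),\qquad f\in C(\Omega).
\]
For $p\in\C[z]^m$ we have $c_kF_kp\in\cH$, so multiplicativity gives
\[
\ell\big(bG(\xi)p(\xi)\big)=\lim_{k\to\infty}\int(\eta-z_0)\,c_kF_k\,p\dd\nu=0.
\]
On the other hand, $\ell(bg(\xi))=\int(\eta-z_0)cwg\dd\nu$ is nonzero for some continuous $g$, since $(\eta-z_0)cw$ is nonzero in $L^1(\nu)$. Hence $M(bG(\xi))\ne C(\Omega)$.
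\end{proof}

We can now state the main theorem. For a fixed drift, let $\cR_m$ be the set of $B\in C(K,\R^{n\times m})$ that satisfy \eqref{eq:R}, with the uniform topology. Let $\cU_m\subset\cR_m$ be the set of $B$ for which \eqref{eq:sys} is UEC.

\begin{theorem}\label{thm:main}
Let $A$ be as in \eqref{eq:drift}, and suppose that $\cR_m\ne\emptyset$. Then $\cR_m$ is a Baire space, and exactly one of the following cases occurs.
\begin{enumerate}
\item[(i)] $\Sigma$ is a Lavrentiev set. Then $\cU_m=\cR_m$.
\item[(ii)] $\Sigma$ is not a Lavrentiev set, but every $\Sigma_{m,\delta}$ is. Then $\cU_m$ is a dense $G_\delta$ subset of $\cR_m$, and $\cR_m\setminus\cU_m$ is also dense in $\cR_m$.
\item[(iii)] Some $\Sigma_{m,\delta}$ is not a Lavrentiev set. Then $\cU_m=\emptyset$.
\end{enumerate}
\end{theorem}

\begin{proof}
The cases are exclusive because $\Sigma_{m,\delta}\subset\Sigma$. Let $\Omega_{k,\delta}$ be the compact set of $k$-tuples of points that lie in a common fiber and have mutual distances at least $\delta$. Independence of $b(x_1),\dots,b(x_k)$ for all tuples in $\Omega_{k,\delta}$ is an open condition on $b$. Intersecting these conditions over $k\ge1$ and $\delta=1/j$, $j\ge1$, gives \eqref{eq:R}. So $\cR_m$ is a $G_\delta$ subset of a Banach space, and hence a Baire space.

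(i) Theorem~\ref{thm:classical}(a) gives $W(b)\subset M(b)$, and Lemma~\ref{lem:SW} applies.

(ii) Let $(f_j)$ be dense in the space of symmetric continuous functions on $\Omega$. The sets
\[
\{b\in\cR_m:\dist(f_j,M(b))<1/k\},\qquad j,k\ge1,
\]
are open in $\cR_m$, and their intersection is $\cU_m$. Each is dense by Proposition~\ref{prop:good}, so $\cU_m$ is a dense $G_\delta$ set. Its complement is dense by Proposition~\ref{prop:bad}.

(iii) Suppose that $b\in\cU_m$, and let $\delta>0$. By \eqref{eq:R} and compactness, the square matrices with rows $b(x_1),\dots,b(x_m)$ have uniformly bounded inverses on $\Omega_{m,\delta}$. Hence there is a constant $C$ such that $|g|\le C\|bg(\xi)\|$ on $\Sigma_{m,\delta}$ for all $g\in C(\Sigma,\C^m)$. Given such a $g$, UEC provides polynomials $p_k$ with $\|b\,(p_k-g)(\xi)\|\to0$. Then $p_k\to g$ uniformly on $\Sigma_{m,\delta}$. By Tietze's theorem and Theorem~\ref{thm:classical}(a), $\Sigma_{m,\delta}$ is a Lavrentiev set. As $\delta$ was arbitrary, this contradicts the assumption of (iii).
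\end{proof}

For one real parameter, which is the setting of \cite{MCL}, case (iii) disappears.

\begin{corollary}\label{cor:line}
Let $K\subset\R$, let $A$ be as in \eqref{eq:drift}, and put $\kappa=\sup_\eta\#\xi^{-1}(\eta)\le\infty$. A control matrix with $m$ columns that makes \eqref{eq:sys} UEC exists if and only if $m\ge\kappa$. For every $m\ge\kappa$, the set $\cU_m$ is a dense $G_\delta$ subset of $\cR_m$, and $\cU_m=\cR_m$ if and only if $\Sigma$ is a Lavrentiev set.
\end{corollary}

\begin{proof}
If $m<\kappa$, then \eqref{eq:R} fails. Let $m\ge\kappa$. Choose constants $c_j$, real for $j\le n_0$ and conjugate for the two indices of each block, so that $y(\beta,j)=\beta+c_j$ is injective on $\Omega$. The row $b=(1,y,\dots,y^{m-1})$ is symmetric and satisfies \eqref{eq:R} by Vandermonde's formula. So $\cR_m\ne\emptyset$, and it remains to exclude case (iii).

Embed $\Omega$ topologically in $\R$, and let $Z$ be the compact set of increasing tuples in $\Omega_{m,\delta}$. Every fiber has at most $m$ points, so a tuple in $Z$ is determined by its common eigenvalue. Hence both $(x_1,\dots,x_m)\mapsto\xi(x_1)$ and $(x_1,\dots,x_m)\mapsto x_1$ are continuous injections on $Z$. The first has image $\Sigma_{m,\delta}$, which is therefore homeomorphic to a compact subset of $\R$. It follows that $\Sigma_{m,\delta}$ has empty interior and, by Theorem~\ref{thm:classical}(d), connected complement.
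\end{proof}

The invariance assumption can also be exchanged for one extra input, with $B$ left unchanged.

\begin{corollary}\label{cor:extra}
Let $A$ be as in \eqref{eq:drift}, over any compact metric space $K$, and let $B$ satisfy \eqref{eq:R}. Then $(A,[B,B_0])$ is UEC for every $B_0$ in a dense $G_\delta$ subset of $C(K,\R^n)$.
\end{corollary}

\begin{proof}
Let $b_0,f\in C(\Omega)$ be symmetric and let $\tau>0$. By Lemma~\ref{lem:SW}, choose symmetric $\phi,g\in C(\Sigma,\C^m)$ with $\|b\phi(\xi)-b_0\|<\tau$ and $\|bg(\xi)-f\|<\tau$. Take $h(z)=z+R$ with $R$ so large that $|h|>1$ on $\Sigma$. Lemma~\ref{lem:weight}, with $v=-\phi$, gives $p+q\phi=g+r$ with $q=q_N$ and $|r|\le\tau(1+|q|)$.

The symmetric function $\phi'=\phi-\bar qr/(1+|q|^2)$ satisfies $|\phi'-\phi|\le2\tau$ and $|p+q\phi'-g|\le2\tau$. Put $b_0'=b\phi'(\xi)$. Since $q$ is entire, $bp(\xi)+b_0'q(\xi)\in M([b,b_0'])$. Thus both $\|b_0'-b_0\|$ and $\dist(f,M([b,b_0']))$ are at most $(1+2\|b\|)\tau$. The Baire argument in the proof of Theorem~\ref{thm:main}(ii) now applies to the last column.
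\end{proof}

We give three examples. In each, the drift is a single block with eigenvalues $\alpha\pm i\omega$.

\begin{example}
Let $K=[-1,1]$, $\alpha+i\omega=\beta+i\beta^2$, and $B=I_2$. The spectrum consists of two parabolic arcs that meet only at $0$, so it is a Lavrentiev set. The only fiber with more than one point lies over $0$, and its rows are $(1,i)$ and $(1,-i)$. The ensemble is UEC by Theorem~\ref{thm:main}(i). The theorem of \cite{MCL} does not apply: $A^*\mathcal L\subset\mathcal L$ would make $\beta-i\beta^2$ a polynomial in $\beta+i\beta^2$, which a comparison of degrees and coefficients excludes.
\end{example}

\begin{example}
Let $K=[0,1]$ and $\alpha+i\omega=e^{2\pi i\beta}$. This drift is used in \cite{MCL} to show where the Stone--Weierstrass method stops. The spectrum is the unit circle. The fiber over $1$ has four points, and all other fibers have two. By Corollary~\ref{cor:line}, four inputs are necessary and sufficient, and every $m\ge4$ falls under case (ii).

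An explicit element of $\cU_4$ is $B=[I_2,\beta I_2]$. Complex combinations of its columns give the functions $1$ and $\beta$ on each copy of $K$ separately. By conjugation, it suffices to treat the first copy. Let $\mu$ be a measure on $[0,1]$ that annihilates $e^{2\pi ik\beta}$ and $\beta e^{2\pi ik\beta}$ for all integers $k\ge0$. The entire function $\Phi(z)=\int e^{2\pi iz(\beta-1/2)}\dd\mu$ is $O(e^{\pi|\im z|})$ and vanishes to second order at these integers. So $\Phi(z)/\sin\pi z$ is bounded and holomorphic in the right half-plane and vanishes at the positive integers. These zeros violate the Blaschke condition, and hence $\Phi=0$ and $\mu=0$. By Theorem~\ref{thm:main}(ii), this $B$ is nevertheless a uniform limit of uncontrollable matrices that satisfy \eqref{eq:R}.
\end{example}

\begin{example}
Let $\beta=(\alpha,\omega)$ range over the square $K=[-1,0]\times[1,2]$. This is a family of oscillators with independently dispersed damping and frequency. The map $\xi$ is injective, and $\Sigma$ consists of two disjoint squares. The column $B=(1,0)^{\top}$ satisfies \eqref{eq:R}. For $m=1$ we are in case (iii), so no single input gives UEC. By Corollary~\ref{cor:extra}, however,
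\[
\frac{\mathrm{d}}{\mathrm{d}t}X=\begin{bmatrix}\alpha&-\omega\\ \omega&\alpha\end{bmatrix}X+\begin{bmatrix}1\\0\end{bmatrix}u_1+B_0(\alpha,\omega)\,u_2
\]
is UEC for a generic $B_0\in C(K,\R^2)$. By \cite[Theorem~1.1]{Chen}, it is not UEC for any real-analytic $B_0$. So analyticity in that theorem cannot be weakened to continuity.
\end{example}

\section{Conclusion}

For continuous drifts in diagonalizable real Jordan form, we have characterized UEC without the invariance assumption of \cite{MCL}. We have also determined when the rank condition is sufficient always, generically, or never. The additional condition in Theorem~\ref{thm:criterion} involves polynomials of all degrees, and case (ii) shows that controllability of finite subfamilies cannot replace it. The genericity statements refer to the uniform topology on continuous control matrices. Our results do not cover Jordan blocks, or drifts that are diagonalizable at each parameter but not continuously similar to the form \eqref{eq:drift}.

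\appendix
\section{Auxiliary Lemmas}

The first lemma is proved by extension over the skeleta of a triangulation, in the manner of Michael's finite-dimensional selection theorem \cite{Mic}.

\begin{lemma}\label{lem:select}
Let $Y\subset\Sigma$ be compact and let $\theta>0$. Suppose that for each $\eta\in Y$ there is a unit vector $v_\eta\in\C^m$ with $|bv_\eta|<\theta$ on $\xi^{-1}(\eta)$. Then there is a continuous $v:Y\to\C^m$ with $|v|=1$ and $|bv(\xi)|\le2m\theta$ on $\xi^{-1}(Y)$.
\end{lemma}

\begin{proof}
For unit vectors $v$, the sets $O_v=\C\setminus\big(Y\cap\xi(\{|bv|\ge\theta\})\big)$ are open and cover $\C$. Triangulate a closed square containing $Y$ so finely that the closed star of each vertex $a$ lies in some $O_{v_a}$. We first construct a map from the square to $\C P^{m-1}$.

Send each vertex $a$ to $[v_a]$. For each edge $aa'$, choose a unimodular $\gamma$ with $\gamma v_a^*v_{a'}\ge0$, and use the path $[(1-s)v_a+s\gamma v_{a'}]$, $0\le s\le1$. The vectors in this path have length at least $1/\sqrt2$.

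For a closed triangle $T$, let $\mathcal B_T=\{b(x):\xi(x)\in T\cap Y\}\cup\{0\}$ and $N_T(v)=\max_{y\in\mathcal B_T}|yv|$. Then $N_T(v_a)\le\theta$ at the three vertices of $T$. In the compact set $\mathcal B_T$, choose a basis $y_1,\dots,y_d$ of its span whose determinant, relative to a fixed basis of that span, has maximal modulus. By Cramer's rule, every element of $\mathcal B_T$ has coordinates of modulus at most $1$ in this basis. Thus the Hermitian form $H_T(v)=\sum_j|y_jv|^2$ satisfies $H_T\le mN_T^2$ and $N_T^2\le mH_T$.

The loop already defined on $\partial T$ therefore lies in
\[
D_T=\{[v]:H_T(v)\le2m\theta^2|v|^2\},
\]
and $N_T(v)\le2m\theta|v|$ whenever $[v]\in D_T$. Let $V$ be the sum of the eigenspaces of $H_T$ with eigenvalue at most $2m\theta^2$. Write $v=v'+v''$ with $v'\in V$ and $v''\perp V$. If $[v]\in D_T$, then $v'\ne0$ and $[v'+sv'']\in D_T$ for $0\le s\le1$. So $D_T$ deformation retracts onto the complex projective space of $V$, which is simply connected. Hence the loop extends to a map $T\to D_T$.

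These extensions form a continuous map from the square to $\C P^{m-1}$. Since the square is contractible, the map lifts to the unit sphere of $\C^m$. The restriction of the lift to $Y$ has the required properties.
\end{proof}

The second lemma uses the notation introduced before Proposition~\ref{prop:bad}. It is a variant of the Douglas--Rudin approximation by quotients of bounded analytic functions \cite{DR}. Iterating such an approximation while controlling the denominators, as we did in Proposition~\ref{prop:bad}, is in the spirit of Bourgain \cite{Bou}.

\begin{lemma}\label{lem:quot}
Let $\epsilon\in(0,1)$, and let $r:\Gamma\to\C^{1\times m}$ be a symmetric Borel function with $|r|\le1$. There is a symmetric Borel function $r'$ with $|r'-r|\le\epsilon$ that has a denominator $c$ with $\|c\|_1>0$. Moreover, for every $\epsilon'>0$ there is $\delta>0$, independent of $r$, such that $\|c-1\|_1<\epsilon'$ can be arranged whenever $\rho(\{r\ne0\})<\delta$.
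\end{lemma}

\begin{proof}
Let $E\subset\Gamma$ be a Borel set and let $0<\tau\le1/4$. We first construct a Borel function $q$ such that
\begin{equation}\label{eq:outer}
|q|=1/\tau\text{ on }E,\qquad |q|=\tau\text{ on }\Gamma\setminus E,\qquad q^{\pm1},\ \tilde q^{\pm1}\in\cH.
\end{equation}
By Theorem~\ref{thm:classical}(c), applied to $\hat\Sigma$, there are polynomials $p_k$ whose real parts are uniformly bounded on $\Gamma$ and converge in $L^2(\rho)$ to the prescribed function $\log|q|$. If a polynomial $p$ is real at $z_0$, then $\int p^2\dd\nu\ge0$, and so $\int(\im p)^2\dd\nu\le\int(\re p)^2\dd\nu$. Hence $p_k-i\im p_k(z_0)$ converges in $L^2(\nu)$. Likewise, $p_k-i\im p_k(\bar z_0)$ converges in $L^2(\nu')$.

Pass to a subsequence along which both sequences converge almost everywhere for their respective measures, and along which $e^{i\im p_k(z_0)}$ and $e^{i\im p_k(\bar z_0)}$ converge. Then $e^{p_k}$ converges boundedly $\rho$-almost everywhere to a function $q$. After a change on a null set, $q$ has the prescribed modulus. Since $\rho$ is symmetric, $e^{-p_k}$ and $e^{\pm\tilde p_k}$ converge in the same sense to $q^{-1}$ and $\tilde q^{\pm1}$. This proves \eqref{eq:outer}.

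The quotient $q/(1+q)$ differs from $1_E$ by at most $2\tau$ and has the denominator $1+q$, which has no zeros. Suppose in addition that $\rho(E)\le\tau^2$, and put $\gamma=\int q\dd\nu$. Then $|\gamma|\le2\tau\le1/2$. Also $|\gamma|\ge\tau$, because $\gamma\int q^{-1}\dd\nu=1$. Therefore
\[
\int|q-\gamma|^2\dd\nu=\int|q|^2\dd\nu-|\gamma|^2\le\rho(E)/\tau^2.
\]
The normalized denominator $c_q=(1+q)/(1+\gamma)$ thus satisfies
\begin{equation}\label{eq:small}
|c_q|\le4/\tau,\qquad \|c_q-1\|_1\le2\rho(E)^{1/2}/\tau.
\end{equation}
The same holds for $\tilde q$, with $E$ replaced by its mirror image, which has the same $\rho$-measure.

Now fix an $\epsilon/2$-net $y_1,\dots,y_J$ in the closed unit ball of $\C^{1\times m}$ and put $\tau=\epsilon/(4J)$. Partition $\{r\ne0\}$ into Borel sets $E_j$ on which $|r-y_j|\le\epsilon/2$, and let $q_j$ satisfy \eqref{eq:outer} for $E_j$. Then $\sum_jy_jq_j/(1+q_j)$ is within $\epsilon$ of $r$, and so is its symmetrization $r'$. The product $\prod_j(1+q_j)(1+\tilde q_j)$ is a denominator of $r'$ without zeros. If $\rho(\{r\ne0\})<\delta\le\tau^2$, use instead $c=\prod_jc_{q_j}c_{\tilde q_j}$. Since $J$ and $\tau$ depend only on $\epsilon$ and $m$, \eqref{eq:small} shows that $\|c-1\|_1\to0$ as $\delta\to0$, uniformly in $r$.
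\end{proof}

\end{document}
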